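\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,mathpazo}
\usepackage[a4paper,text={15cm,24.5cm},centering]{geometry}
\usepackage[hidelinks]{hyperref}
\setcitestyle{authoryear,round}

\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Asking for a lower score:\\ random falsification requests in approval mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Should a designer who wants to approve agents with high natural scores ever ask them to lower their score? We study the approval model of Perez-Richet and Skreta (2024). Scores lie in $[-L,H]$, the approval threshold is $0$, gaming ability is known, and falsification is equally costly in both directions. For linear and quadratic costs, score-based mechanisms are optimal if $L\le H$. If $L>H$ they need not be, contrary to the solutions stated there. With quadratic costs, random score requests then multiply the designer's payoff by at most $((L+H)/2H)^2$, and this bound is sharp when gaming ability is high. We derive the optimal mechanism for quadratic costs, high gaming ability and log-concave densities that meet two further conditions. These conditions hold for any log-concave density on a half-line once it is truncated far enough below the threshold. Every deserving agent is then asked at random for the highest or the lowest score, and the lowest score earns the best chance of approval. With linear costs and high gaming ability, no fixed number of messages guarantees a constant fraction of the optimal payoff across score ranges and priors.

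\medskip
\noindent\textsc{Keywords:} Mechanism design, Falsification, Random requests, Ordeals, Mediation.

\smallskip
\noindent\textsc{JEL classification:} C72; D82.
\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}

\paragraph{Scores with a ceiling}
Course grades, inspection results and platform ratings often crowd near the top of their scale. The standard for approval is then close to the highest possible score, and a long, thinly populated range lies beneath it. If scores can be falsified, the ceiling is a serious obstacle. The designer would like to demand a score so high that only deserving agents find it worth producing, but the scale contains no such score. The unused room is at the other end. This paper asks whether she can exploit it.

We work in the framework of \citet{prs2024}, henceforth PRS. An agent reports his type, is asked for a possibly random score, and decides whether to produce it. A mechanism is \emph{score-based} if it does without the report and the request and simply posts an approval probability for each score. For approval problems with linear and quadratic costs, PRS state that the optimum is score-based and that falsification goes upward (their Propositions 3 and 4). Their costs are two-sided, but their derivation discards requests below the natural score. We show that this step can lose almost all of the designer's payoff, and we identify what she should do instead.

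The reason is easiest to see with quadratic costs. Suppose the agent may choose between two options. Under the first, a coin decides whether he must submit the highest or the lowest score. Under the second, he must submit the midpoint. The first costs more by the variance of the request, which is the same for all types. If the designer compensates for this difference with approval probability, all types are indifferent. She can then assign the coin to deserving types and the midpoint to the others. The resulting gap in approval rates depends on the length of the whole scale, and no longer on the distance from the threshold to the ceiling.

In Section~\ref{sec:value} we bound this gain for quadratic costs. Let scores lie in $[-L,H]$, with the threshold at $0$. Downward falsification never helps a score-based mechanism, and random requests never help an upward one. Used together, they raise the payoff for some prior if and only if $L>H$ and gaming ability exceeds $H^2$. They multiply it by at most $((L+H)/2H)^2$, and the constant is sharp when gaming ability exceeds $L^2$.

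In Section~\ref{sec:opt} we derive the optimal mechanism for quadratic costs. The difficulty is that an agent can misreport, observe the request, and comply only if he likes it. These deviations bind at the optimum. We assume a log-concave density, gaming ability of at least $(L+H)^2$, and two explicit inequalities, which we verify for two classes of priors. The solution has a single parameter, the probability with which deserving agents are asked for the lowest score. It reduces to the request rule of PRS when that probability is zero. If a log-concave density on a half-line is truncated ever further down, the probability converges to a positive limit, and the ratio of the optimal payoff to the best score-based payoff grows like $L^2$.

In Section~\ref{sec:linear} we turn to linear costs. When gaming ability exceeds $L$, score-based mechanisms are optimal for all priors if and only if $L\le H$. As $L/H$ grows, mechanisms with any fixed number of messages obtain a vanishing share of the optimum for some priors.

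\subsection{Related literature}

\paragraph{Literature on costly falsification}
The closest papers are PRS and \citet{prs2022}. The latter introduces productive falsification in the design of tests. The idea of comparing the threshold type's costs of reaching the two ends of the scale comes from its costlier-to-top property, and we claim no novelty for the benchmark case $L\le H$. A test makes no requests, however. Our results concern what reports and random requests achieve when $L>H$.

\citet{liqiu} show that deterministic recommendations are best for a planner who maximizes the agents' welfare, given a monotone allocation and a condition that covers upward linear and quadratic costs. Like them, we replace lotteries by certainty equivalents. Our designer wants to do this only for undeserving types. \citet{bg2020} and \citet{qianyu} study random decisions based on manipulable scores, without random requests. \citet{qiushan} study the order of tests and prior communication when types have two dimensions.

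\paragraph{Literature on random mechanisms and evidence}
That variance acts as money burning under quadratic payoffs is known from delegation and mediation \citep{km2009,ghps2009}. \citet{km2009} find that deterministic mechanisms are optimal under a regularity condition. Here randomization is needed for log-concave priors, and the agent may refuse its realization. Our verification uses cumulative multipliers, as in \citet{jullien} and \citet{ab2013}.

Random requests for hard evidence are valuable when types have several dimensions \citep{gr2004,ce2019}. Our Lemma~\ref{lem:refusal} is a costly counterpart of the L-principle of \citet{gr2004}. Our result on messages parallels the menu-size results of \citet{hn2019} for several goods. Finally, good types may choose low signals in the countersignaling equilibria of \citet{fht2002}. That effect relies on outside information about the type, which our designer does not have.

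\section{Model}\label{sec:model}

The agent's type is his natural score $t\in T=[-L,H]$, where $L,H>0$. Write $\ell=L+H$. Types have a continuous, strictly positive density $f$. The agent values approval at $1$ and pays $c(a,t)/\gamma$ to submit the score $a\in T$, where $\gamma>0$ is his known gaming ability. The cost is either \emph{quadratic}, $c(a,t)=(a-t)^2$, or \emph{linear}, $c(a,t)=|a-t|$. The designer receives $t$ from approval and $0$ from rejection. Types $t\ge0$ are \emph{deserving}. Let
\[
P=\E[t^+],\qquad N=\E[t^-],\qquad \beta=N-P .
\]
The first-best payoff is $P$. As in PRS, we assume throughout that $\E[t]<0$, so $\beta>0$. We also write
\[
w(t)=tf(t),\qquad \nu(t)=-w(t)\ \text{ for }t\le0,\qquad G(t)=\int_t^H w(s)\,ds .
\]
On $[-L,0]$ we have $G'=\nu$, and $G$ rises from $-\beta$ to $P$. Its zero there is denoted $t_0$.

\paragraph{Mechanisms}
An \emph{offer} is a pair $(a,r)\in T\times[0,\gamma]$. The agent is approved with probability $r/\gamma$ if he submits the \emph{request} $a$, and is rejected otherwise. We call $r$ the \emph{reward}, and measure the agent's payoff in the same units. A mechanism assigns to each report $s$, measurably, a lottery over offers, with expectation operator $\E_s$. It is \emph{incentive compatible} if
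\begin{equation}\label{IC}
U(t):=\E_t[r-c(a,t)]\ \ge\ \E_s\big[(r-c(a,t))^+\big]\qquad\text{for all }s,t\in T. \tag{IC}
\end{equation}
The positive part allows the agent to refuse an offer, and the case $s=t$ is obedience. This is the canonical class that PRS obtain from \citet{myerson}.\footnote{The program in Section 5 of PRS omits the positive part for $s\ne t$. Every mechanism that we construct is therefore feasible in that program too.} With $R(t)=\E_t[r]$, the designer's payoff is $\gamma^{-1}\int_T Rw$. Let $V$ be its supremum subject to \eqref{IC}.

Any finite menu of lotteries yields an incentive compatible mechanism: give each type $t$ a lottery he likes best, and replace the offers he would refuse by $(t,0)$.

\paragraph{Score-based and upward mechanisms}
A \emph{score-based} mechanism is a rule $r:T\to[0,\gamma]$ together with a possibly mixed best response for each type. It satisfies \eqref{IC}. Conversely, an incentive compatible mechanism with deterministic offers is score-based. Types with the same request must have the same reward, and unused scores can be given reward zero (compare Proposition 2 of PRS). Let $V^S$ be the supremum of the payoff over score-based mechanisms. A mechanism is \emph{upward} if each type $t$ is only asked for scores $a\ge t$.

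\section{The value of downward requests}\label{sec:value}

Costs are quadratic in this section and the next.

\paragraph{Implications of incentive compatibility}
Let $m(t)$ and $v(t)$ be the mean and the variance of the request made to type $t$, and let $x(t)=m(t)-t$. Then
\begin{equation}\label{eq:R}
R(t)=U(t)+x(t)^2+v(t).
\end{equation}
If type $t$ reports $s$ and accepts every offer, he obtains
\begin{equation}\label{eq:mimic}
U(s)+(m(s)-s)^2-(m(s)-t)^2=U(s)+\int_s^t2(m(s)-z)\,dz .
\end{equation}
No such deviation is profitable if and only if, for each $s$, the number $2m(s)$ is a subgradient of $U(t)+t^2$ at $s$. This gives the following standard fact.

\begin{Lem}\label{lem:env}
In an incentive compatible mechanism, $U\ge0$, $m$ is nondecreasing, and $U(t)-U(s)=\int_s^t2x$. Conversely, if $m:T\to T$ and $U$ have these three properties and $U+x^2\le\gamma$, then the deterministic offers $(m(t),U(t)+x(t)^2)$ satisfy \eqref{IC}.
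\end{Lem}

The next lemma attaches an upward score-based mechanism to an arbitrary one.

\begin{Lem}[Upward replacement]\label{lem:up}
Fix an incentive compatible mechanism. Let $\mu=\max\{-m(0),0\}$ and $u=U(0)+\mu^2$. There is an upward, deterministic, incentive compatible mechanism whose rewards satisfy
\[
\tilde R(t)\le R(t)\ \text{ for }t<0,\qquad \tilde R(t)=\min\{\gamma,u+H^2\}\ \text{ for }t\ge0 .
\]
\end{Lem}

The replacement can lose only on deserving types. Bounding that loss gives our first result.

\begin{Prop}[Price of score-based mechanisms]\label{prop:price}
Suppose costs are quadratic.
\begin{enumerate}
\item[(i)] Every score-based mechanism and every upward incentive compatible mechanism is weakly dominated by one that is both upward and deterministic.
\item[(ii)] If $L\le H$, or $\gamma\le H^2$, or $f$ is nonincreasing, then $V=V^S$.
\item[(iii)] If $L>H$ and $\gamma>H^2$, then for every prior
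\[
V\le\Big(\frac{L+H}{2H}\Big)^2\,V^S ,
\]
and $V>V^S$ for some truncated normal prior. If also $\gamma>L^2$, the constant is the supremum of $V/V^S$ over truncated normal priors.
\end{enumerate}
\end{Prop}

Part (ii) covers the uniform example of PRS and shows why the lower tail matters. A request for a low score attracts the types whose natural score is already low. When these types are numerous, their rents outweigh the gain.

\section{Optimal mechanisms under quadratic cost}\label{sec:opt}

In this section $f$ is log-concave and $\gamma\ge\ell^2$. The second assumption says that certain approval would pay for any falsification.

\paragraph{Selective compliance}
By \eqref{eq:R}, the designer wants the requests made to deserving types to have a large variance. She is limited by two deviations. A low type can claim to be deserving and accept only the low requests, and the top type can make the same claim and accept only the high ones. Measure a request by its distance $d=H-a$ from the top, and let $e(t)=\E_t[d]=H-m(t)$.

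\begin{Lem}\label{lem:refusal}
In an incentive compatible mechanism, for all $y,t\in T$,
\begin{equation}\label{eq:refusal}
U(y)\ \ge\ \E_t\Big[\big(2d(H-y)-(H-y)^2\big)^+\Big]-S(t),\qquad S(t):=\int_t^H2\big(e(t)-e(s)\big)\,ds .
\end{equation}
\end{Lem}

\begin{proof}
Add the constraints that $y$ and $H$ do not report $t$. Since $X^++Z^+\ge Z+(X-Z)^+$ for all real $X,Z$,
\[
U(y)+U(H)\ge \E_t[r-d^2]+\E_t\big[(d^2-(a-y)^2)^+\big].
\]
Here $d^2-(a-y)^2=2d(H-y)-(H-y)^2$. By \eqref{eq:mimic} and Lemma~\ref{lem:env}, $U(H)-\E_t[r-d^2]=S(t)$.
\end{proof}

\paragraph{A family of mechanisms}
For $t<0$ let
\[
a^*(t)=t+\frac{G(t)}{\nu(t)} .
\]
This is the pointwise optimal request of PRS. They use it above $t_0$, where it exceeds $t$. We also use it below $t_0$. For $\pi\in[0,1]$ put
\[
\bar m_\pi=-\pi L+(1-\pi)H,\qquad n_\pi(t)=-\pi L+(1-\pi)t ,
\]
\[
m_\pi(t)=\begin{cases}\min\big\{\bar m_\pi,\ \max\{n_\pi(t),a^*(t)\}\big\}&\text{for }t<0,\\ \bar m_\pi&\text{for }t\ge0,\end{cases}
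\]
and
\[
D_\pi(t)=\int_{-L}^t2(m_\pi-n_\pi),\qquad U_\pi(t)=\pi\big(\ell^2-(t+L)^2\big)+D_\pi(t).
\]

\begin{Def}
For $\pi\in[0,1)$, the mechanism $M_\pi$ makes the following offers.
\begin{itemize}
\item A type $t\ge0$ is asked with probability $\pi$ for the lowest score $-L$, with reward $\ell^2$. Otherwise he is asked for the highest score $H$, with reward $r_\pi=D_\pi(H)/(1-\pi)$.
\item A type $t<0$ is asked for the score $m_\pi(t)$, with reward $U_\pi(t)+(m_\pi(t)-t)^2$.
\end{itemize}
\end{Def}

The lowest types would accept only the low branch of the lottery. They are given the certainty equivalent of doing so, which is the request $n_\pi(t)$. Types just below the threshold would accept both branches, and are given the certainty equivalent $\bar m_\pi$. The curve $a^*$ connects the two groups. The mechanism $M_0$ is score-based, and its requests are those in Proposition 4 of PRS.

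The cumulative multiplier that we attach to \eqref{eq:refusal}, as a function of the low type, is
\[
\Lambda_\pi(y)=\begin{cases}\beta+\min\{0,\ G(y)+\pi(y+L)\nu(y)\}&\text{for }y<0,\\ \beta&\text{for }y\ge0 .\end{cases}
\]

\begin{Lem}\label{lem:family}
Suppose $f$ is log-concave and $\gamma\ge\ell^2$. For $\pi\in[0,1]$, the function $\Lambda_\pi$ is continuous and nondecreasing, and $\Lambda_\pi(-L)=0$. For $\pi<1$, the mechanism $M_\pi$ satisfies \eqref{IC} and gives type $t$ the payoff $U_\pi(t)$. Every reward other than that of the lottery's low branch is strictly below $\ell^2$.
\end{Lem}

\paragraph{Choosing the lottery}
Define
\[
I(\pi)=\frac1\ell\int_T\big(\ell^2-(y+L)^2\big)\,d\Lambda_\pi(y),\qquad
J(\pi)=\int_{-L}^0\big(G(t)-(\bar m_\pi-t)\nu(t)\big)^+dt ,
\]
\begin{equation}\label{eq:Psi}
\Psi(\pi)=P(L-H)-I(\pi)-2J(\pi).
\end{equation}
The three terms are the marginal effects of raising $\pi$. Deserving types incur more cost and can be approved more often. The lowest types receive larger rents. The types pooled at $\bar m_\pi$ move further from their pointwise optimal requests.

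Integration by parts gives $I(\pi)=\frac2\ell\int_T(y+L)\Lambda_\pi(y)\,dy$, so $I$ is continuous, nonnegative and nondecreasing. The function $J$ is continuous and strictly increasing, and $J(1)\ge\int_{t_0}^0((t+L)G)'\,dt=LP$. Hence $\Psi$ is continuous and strictly decreasing, with $\Psi(1)<0$. Let
\[
\pi^*=\begin{cases}0&\text{if }\Psi(0)\le0,\\ \text{the zero of $\Psi$ in }(0,1)&\text{if }\Psi(0)>0 .\end{cases}
\]

\paragraph{Two conditions}
Let $K(\pi)=\int_T(H-y)\,d\Lambda_\pi(y)$. For $\tau\in[0,H]$ let $W(\tau)=\int_0^\tau w$ and
\[
\Phi_\pi(\tau)=W(\tau)\Big[\ell-\frac{I(\pi)}P-2\Big(1-\frac\beta P\Big)(H-\tau)\Big]-2\tau P .
\]
Note that $\Psi(\pi)=\Phi_\pi(H)-2J(\pi)$. We use the conditions
\begin{gather}
2K(\pi^*)\le P\ell, \label{A}\tag{A}\\
\Phi_{\pi^*}(\tau)\le\max\{0,\Phi_{\pi^*}(H)\}\quad\text{for all }\tau\in[0,H]. \label{B}\tag{B}
\end{gather}
Condition \eqref{A} rules out gains from asking deserving types for intermediate scores. Condition \eqref{B} rules out gains from sending only some of them down. Both are needed only for the upper bound.

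\begin{Prop}[Optimal mechanism]\label{prop:opt}
Suppose costs are quadratic, $f$ is log-concave and $\gamma\ge\ell^2$.
\begin{enumerate}
\item[(i)] $M_0$ is optimal among score-based mechanisms, and $M_\pi$ gives the designer
\[
V^S+\frac\ell\gamma\int_0^\pi\Psi .
\]
In particular, $V>V^S$ whenever $\Psi(0)>0$.
\item[(ii)] Under \eqref{A} and \eqref{B}, $M_{\pi^*}$ is optimal among all incentive compatible mechanisms. Then $V=V^S$ if and only if $\Psi(0)\le0$.
\item[(iii)] Conditions \eqref{A} and \eqref{B} hold if $N\le\frac32P$ and $tf(t)$ is nondecreasing on $[0,H]$.
\end{enumerate}
\end{Prop}

The restrictions in (iii) can be dropped when the lower tail is long.

\begin{Prop}[Long lower tails]\label{prop:tail}
Suppose costs are quadratic. Fix a continuous, strictly positive, log-concave density on $(-\infty,H]$ with negative mean, and let $P_\infty$ and $N_\infty$ be the expectations of $t^+$ and $t^-$ under it. Let $f$ be this density conditioned on $[-L,H]$. For all sufficiently large $L$ and every $\gamma\ge\ell^2$, conditions \eqref{A} and \eqref{B} hold and $M_{\pi^*}$ is optimal. As $L\to\infty$ with $\gamma\ge\ell^2$,
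\[
\pi^*\to\frac{P_\infty}{2N_\infty},\qquad \frac{\gamma V}{\ell^2}\to\frac{P_\infty^2}{4N_\infty},
\]
while $\gamma V^S$ converges to a positive finite limit.
\end{Prop}

Taking $\gamma=\ell^2$ makes the contrast plain. Any fixed amount of falsification becomes free in the limit, and the value of score-based mechanisms vanishes. Random requests retain the share $P_\infty/(4N_\infty)$ of the first best.

\begin{Rem}[Ties]
In $M_\pi$, types near the threshold are indifferent between the lottery and its certainty equivalent. The gain does not rest on this tie. With probability $\varepsilon$, answer the report $s$ by the offer $(s,\ell^2)$ instead. Misreporting then costs type $t$ at least $\varepsilon(s-t)^2$, and the designer's payoff changes by $O(\varepsilon)$.
\end{Rem}

\subsection{Illustrative example: scores that crowd the ceiling}

Let $f(t)\propto e^t$ on $[-3,0.9]$, and let $\gamma\ge3.9^2$. The normalizing constant affects neither the conditions nor $\pi^*$, so we omit it. Then
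\[
P=1-0.1e^{0.9}\approx0.754,\qquad N=1-4e^{-3}\approx0.801 ,
\]
and Proposition~\ref{prop:opt}(iii) applies. The integrand of $J(0)$ is the positive part of $(1-0.1t-t^2)e^t-0.1e^{0.9}$, and it vanishes for $t\le-1$. Therefore
\[
J(0)\le\int_{-1}^0(1-0.1t-t^2)e^t\,dt=\frac{3.8}e-0.9<0.5 .
\]
Also $I(0)\le\beta\ell<0.19$ and $P(L-H)>1.58$. Hence $\Psi(0)>0$, and no score-based mechanism is optimal. Numerically, $\pi^*\approx0.37$, so more than a third of deserving agents are told to submit the worst possible score.

This density has an increasing hazard rate. Proposition 4 of PRS thus needs a further hypothesis, such as $L\le H$ or a restriction to upward mechanisms.

\section{Linear cost: the number of messages}\label{sec:linear}

Under $M_{\pi^*}$ all deserving types face the same lottery. With linear costs, it can be essential to give them different ones. In a \emph{$k$-message mechanism}, the agent sends one of $k$ messages. The designer then draws a score-based rule from a distribution that depends on the message, announces it, and lets the agent choose a score. Let $V_k$ be the supremum of her payoff over these mechanisms and the agent's best responses. Thus $V^S=V_1\le V_2\le\dots\le V$.

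\begin{Prop}\label{prop:linear}
Suppose costs are linear.
\begin{enumerate}
\item[(i)] If $L\le H$, then $V=V^S$.
\item[(ii)] If $\gamma>L>H$, then
\[
\sup_f\frac V{V^S}\ \ge\ 1+\frac{L-H}{8H}\qquad\text{and}\qquad \sup_f\frac V{V_k}\ \ge\ \frac{e^{-k}L}{2H}\quad\text{for every }k\ge1,
\]
where the suprema are over continuous, strictly positive densities with negative mean.
\end{enumerate}
\end{Prop}

To see the idea, suppose type $t>0$ is sent to the bottom with probability $p(t)$. Type $0$ has a shorter way to go, so he earns a rent of at least $tp(t)$. A mediator can keep this product constant across deserving types. Type $0$ can imitate only one of them, so the rent is paid once. Under a public lottery over score-based rules, he collects a rent from every rule that sends someone down, and these rents add up. The ratio between the two rents grows logarithmically with the range of types, and $k$ messages reduce it by a factor of at most $k$.

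Part (ii) shows that Proposition 3 of PRS also needs a further hypothesis. We do not characterize the optimum for linear costs when $L>H$. For quadratic costs, we do not characterize it outside the assumptions of Proposition~\ref{prop:opt}(ii), although the bounds of Proposition~\ref{prop:price} still apply.

\appendix

\section{Proof of Lemma~\ref{lem:up}}

By \eqref{eq:mimic} with $s=0$, we have $U(-\mu)\ge u$. In particular $u\le\gamma$. Let $b=\min\{H,\sqrt{\gamma-u}\}$. If $m(0)>0$, then $u=U(0)$ and $\gamma\ge R(0)\ge u+m(0)^2$. So $m(0)\le b$ in all cases, and
\[
\hat m(t)=\begin{cases}\max\{m(t),t\}&\text{for }t<0,\\ \max\{b,t\}&\text{for }t\ge0\end{cases}
\]
is nondecreasing. So is $\hat U(t)=u+\int_0^t2(\hat m(z)-z)\,dz$.

Put $\tilde U=\hat U^+$. Let $\tilde m(t)=t$ where $\hat U(t)<0$, and $\tilde m=\hat m$ elsewhere. Then $\tilde m$ is nondecreasing, $\tilde m(t)\ge t$, and $\tilde U'=2(\tilde m-t)$ almost everywhere. Define $\tilde R=\tilde U+(\tilde m-t)^2$. There are three cases.

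For $t\ge0$, direct integration gives $\tilde R(t)=u+b^2=\min\{\gamma,u+H^2\}$.

For $-\mu\le t<0$, we have $m(t)\le-\mu\le t$, so $\tilde R(t)=u$. By \eqref{eq:mimic}, $U(t)\ge u-(t+\mu)^2$. Since $x(t)^2\ge(t+\mu)^2$, equation \eqref{eq:R} gives $R(t)\ge u$.

For $t<-\mu$, we use $\hat U(-\mu)=u\le U(-\mu)$ and $\hat U'\ge U'$ to get $\hat U(t)\le U(t)$. Hence $\tilde U(t)\le U(t)$. Also $(\tilde m(t)-t)^2\le x(t)^2$, so $\tilde R(t)\le R(t)$.

In particular $\tilde R\le\gamma$, and Lemma~\ref{lem:env} gives incentive compatibility. \qed

\section{Proof of Proposition~\ref{prop:price}}

Fix an incentive compatible mechanism, and take $\mu$, $u$ and $\tilde R$ from Lemma~\ref{lem:up}. Since type $0$ can report $t$,
\begin{equation}\label{eq:zero}
R(t)\le\min\{\gamma,\ U(0)+\E_t[a^2]\}.
\end{equation}

\paragraph{Part (i)}
If the mechanism is upward, then $\E_t[a^2]\le H^2$ for $t\ge0$. Suppose instead that it is score-based. If $a$ and $a'$ are best responses of $t<t'$, adding the two optimality conditions gives $a\le a'$. So all but countably many types have a unique best response. For such $t\ge0$ we have $m(t)\in[-\mu,H]$, and $\E_t[a^2]=m(t)^2\le\mu^2+H^2$. In both cases $R\le\tilde R$ almost everywhere on $[0,H]$, so the replacement is weakly better.

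We record a bound for upward deterministic mechanisms. Integration by parts gives $\int_{-L}^0U\nu=PU(0)+\beta U(-L)-\int_{-L}^02xG$. With \eqref{eq:R} and \eqref{eq:zero}, this yields
\begin{equation}\label{eq:sb}
\int_TRw\le PH^2+\int_{-L}^0(2xG-x^2\nu)\,dt,\qquad 0\le x(t)\le H-t .
\end{equation}
The integrand is nonpositive below $t_0$ and at most $2\ell P$ above it. Therefore
\begin{equation}\label{eq:sb2}
\gamma V^S\le P\,(H^2+2\ell|t_0|).
\end{equation}

\paragraph{Part (ii)}
If $L\le H$ or $\gamma\le H^2$, then \eqref{eq:zero} gives $R\le\tilde R$ on $[0,H]$.

Now let $L>H$ and let $f$ be nonincreasing. Then $t_0\ge-H$ and $P\le f(0)H^2/2$. For an offer $(a,r)$, put $\xi=(\min\{r,a^2\}-H^2)^+$. Since $r=(r-a^2)^++\min\{r,a^2\}$, constraint \eqref{IC} for type $0$ gives $R(t)\le\tilde R(t)+\E_t[\xi]$ for $t\ge0$.

Suppose $\xi>0$. Then $a<-H$ and $\xi=\rho^2-H^2$, where $\rho=\min\{\sqrt r,|a|\}>H$. Each $y\in[a,a+\rho-H]$ lies in $[-L,-H]$, and satisfies $r-(a-y)^2\ge H(2\rho-H)$ and $\nu(y)\ge Hf(0)$. Thus
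\[
\int_{-L}^{-H}\big(r-(a-y)^2\big)^+\nu(y)\,dy\ \ge\ f(0)H^2(\rho-H)(2\rho-H)\ \ge\ P\xi .
\]
Taking expectations and using \eqref{IC} and $R\ge U$, we get $\int_{-L}^{-H}R\nu\ge P\,\E_t[\xi]$ for every $t$. Hence
\[
\int_TRw\le\int_{-H}^H\tilde Rw\le\int_{t_0}^H\tilde Rw .
\]
Modify the replacement by giving each type $t<t_0$ the offer $(t,0)$ and lowering all other rewards by $\tilde U(t_0)$. As $\tilde U$ is nondecreasing, Lemma~\ref{lem:env} applies. Since $G(t_0)=0$, this score-based mechanism earns $\gamma^{-1}\int_{t_0}^H\tilde Rw$.

\paragraph{Part (iii): upper bound}
From $(H-a)(a+L)\ge0$ we get $a^2\le HL-(L-H)a$. For $t\ge0$ we have $m(t)\ge-\mu$, so \eqref{eq:zero} gives
\[
R(t)\le u+HL+(L-H)\mu-\mu^2\le u+\ell^2/4 .
\]
Together with $R\le\gamma$, this gives $R\le\tilde R+\ell^2/4-H^2$ on $[0,H]$. So $\gamma V\le\gamma V^S+P(\ell^2/4-H^2)$. Lemma~\ref{lem:up}, applied to the offers $(t,0)$, shows that $\gamma V^S\ge PH^2$. The bound follows.

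\paragraph{Part (iii): lower bound}
Choose $b\in(H,L]$ and $\varepsilon>0$ with $b^2+\varepsilon\le\gamma$. Consider a menu with two items. The first requests $-b$ or $H$ with equal probabilities. The second requests $(H-b)/2$. In both, a request $a$ carries the reward $a^2+\varepsilon$.

There is $\eta>0$ such that types with $|t|\le\eta$ accept all three offers. These types are indifferent between the items, because the mean requests coincide. Give the first item to those who are deserving and the second to those who are not, and let all other types choose optimally. The expected rewards of the two items differ by $(b+H)^2/4$, so
\[
\gamma V\ge P\,(b+H)^2/4-\gamma\beta-\gamma\,\E\big[|t|\mathbf 1\{|t|>\eta\}\big].
\]
Let $f$ be the normal density with mean $-\theta\sigma<0$ and standard deviation $\sigma$, truncated to $T$. Fix $\theta$ and let $\sigma\to0$. Then $P/\sigma\to\E[(Z-\theta)^+]$ for a standard normal $Z$, $\beta/\sigma\to\theta$, and the last expectation is $o(\sigma)$. Also $t_0\to0$, because $G(y)/\sigma\to-\theta$ for each fixed $y<0$. Letting $\theta\to0$ afterwards and using \eqref{eq:sb2}, we obtain $\sup V/V^S\ge((b+H)/2H)^2>1$. If $\gamma>L^2$ we can take $b=L$. \qed

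\section{Proof of Lemma~\ref{lem:family}}

\paragraph{Monotonicity}
The function $\nu(t)=|t|f(t)$ is positive and log-concave on $[-L,0)$, hence locally Lipschitz in the interior. We claim that, wherever it is differentiable,
\begin{equation}\label{eq:lc}
G\nu'\le\nu^2 .
\end{equation}
Let $\lambda=\nu'(t)/\nu(t)$, so that $\nu(s)\le\nu(t)e^{\lambda(s-t)}$ for all $s\in[-L,0]$. There is nothing to prove unless $G(t)=\int_{t_0}^t\nu$ and $\lambda$ have the same strict sign. In that case, integrating between $t_0$ and $t$ gives $|G(t)|\le\nu(t)/|\lambda|$, which is \eqref{eq:lc}.

It follows that $(G/\nu)'=1-G\nu'/\nu^2\ge0$. So $a^*$ and $m_\pi$ are nondecreasing, and $m_\pi$ takes values in $T$. The function
\[
a^*(t)-n_\pi(t)=G(t)/\nu(t)+\pi(t+L)
\]
is continuous and nondecreasing, negative at $-L$, and nonnegative at $t_0$. Let $y_\pi$ be its first zero. Then $\Lambda_\pi=\beta$ on $[y_\pi,H]$. On $(-L,y_\pi)$,
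\[
\Lambda_\pi'=(1+\pi)\nu+\pi(t+L)\nu' .
\]
This is nonnegative where $\nu'\ge0$. Where $\nu'<0$, the inequality $\pi(t+L)\le-G/\nu$ and \eqref{eq:lc} give $\pi(t+L)\nu'\ge-G\nu'/\nu\ge-\nu$. Hence $\Lambda_\pi$ is nondecreasing. Continuity and $\Lambda_\pi(-L)=0$ follow from the definition.

\paragraph{Incentive compatibility}
We have $0\le m_\pi(t)-n_\pi(t)\le(1-\pi)(H-t)$, with equality on the right for $t\ge0$. Integrating gives $D_\pi\ge0$ and
\[
D_\pi(t)\ge(1-\pi)\big(r_\pi-(H-t)^2\big),\qquad\text{with equality for }t\ge0 .
\]
A type $t$ who claims to be deserving therefore obtains
\[
\pi\big(\ell^2-(t+L)^2\big)+(1-\pi)\big(r_\pi-(H-t)^2\big)^+\le U_\pi(t).
\]
If $t\ge0$, he is willing to accept both offers and obtains exactly $U_\pi(t)$.

Next, $U_\pi\ge0$ and $U_\pi'=2(m_\pi-t)$. By \eqref{eq:mimic} and the monotonicity of $m_\pi$, no type gains from a report $s<0$.

Finally, $m_\pi=n_\pi$ on $[-L,y_\pi]$, so $D_\pi(H)<(1-\pi)\ell^2$ and $r_\pi<\ell^2$. The offer made to $s<0$ is costless for type $m_\pi(s)$. Its reward is thus at most $U_\pi(m_\pi(s))\le\pi\ell^2+D_\pi(H)<\ell^2$. All rewards lie in $[0,\gamma]$. \qed

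\section{Proof of Proposition~\ref{prop:opt}}

Fix $\pi\in[0,1)$ and drop it from $\Lambda,I,J,K,\Phi$ and $\bar m$. Consider any incentive compatible mechanism.

\paragraph{Step 1: rewriting the objective}
The function $G+\beta-\Lambda$ vanishes at both ends of $T$. Integration by parts gives
\[
\int_TUw=\int_T2x\,(G+\beta-\Lambda)\,dt-\int_TU\,d\Lambda .
\]
This function equals $G$ for $t\ge0$. For $t<0$ it equals $\nu(t)(\tilde a(t)-t)$, where $\tilde a=\max\{a^*,n_\pi\}$. Define
\[
\mathcal N(m)=\int_{-L}^0\nu\,\big[2x(\tilde a-t)-x^2\big]\,dt .
\]
For $t\ge0$, substitute $x=H-t-e$ and $x^2+v=(H-t)^2-2(H-t)e+\E_t[d^2]$. Since $\int_0^H[2(H-t)G+(H-t)^2w]\,dt=PH^2$, equation \eqref{eq:R} yields
\begin{equation}\label{eq:obj}
\int_TRw=\mathcal N(m)+PH^2+\int_0^H\Big\{w\,\E_t[d^2]-2e\big[G+(H-t)w\big]\Big\}dt-\int_TU\,d\Lambda .
\end{equation}

\paragraph{Step 2: undeserving types}
The integrand of $\mathcal N$ is concave in $m(t)$, with derivative $2\nu(\tilde a-m)$. At $m_\pi(t)$ this derivative is $2\nu(a^*-\bar m)^+$. It vanishes unless $m_\pi(t)=\bar m$, and it integrates to $2J$. As $m(t)\le m(0)$ for $t<0$,
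\begin{equation}\label{eq:neg}
\mathcal N(m)\le\mathcal N(m_\pi)+2J\,(m(0)-\bar m)=\mathcal N(m_\pi)+2J\,(\pi\ell-e(0)).
\end{equation}

\paragraph{Step 3: selective compliance}
Let
\[
h(d)=\int_T\big(2d(H-y)-(H-y)^2\big)^+d\Lambda(y).
\]
Integrate \eqref{eq:refusal} over $y$ against $d\Lambda$, which has mass $\beta$. Then average over $t\in[0,H]$ with density $w/P$. This gives
\begin{equation}\label{eq:rent}
\int_TU\,d\Lambda\ge\frac1P\int_0^H\big(\E_t[h(d)]-\beta S(t)\big)w(t)\,dt .
\end{equation}
The function $h$ is nonnegative and $2K$-Lipschitz, with $h(0)=0$ and $h(\ell)=\ell I$. If $2K\le P\ell$, then for $d\in[0,\ell]$,
\[
h(d)\ge\frac d\ell\,h(d)\ge\frac d\ell\big(\ell I-2K(\ell-d)\big)\ge dI-Pd(\ell-d),
\]
that is,
\begin{equation}\label{eq:chord}
d^2-h(d)/P\le d\,(\ell-I/P).
\end{equation}
At $d=0$ and $d=\ell$, inequality \eqref{eq:chord} holds with equality whatever the value of $K$.

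\paragraph{Step 4: deserving types}
Suppose \eqref{eq:chord} holds for all requests made to deserving types. Combining \eqref{eq:obj}--\eqref{eq:chord},
\begin{equation}\label{eq:master}
\int_TRw\le\mathcal N(m_\pi)+PH^2+2J\,(\pi\ell-e(0))+\mathcal L(e),
\end{equation}
where
\[
\mathcal L(e)=\int_0^H\Big\{(\ell-I/P)\,we-2e\big[G+(H-t)w\big]+\frac\beta P\,wS\Big\}dt .
\]
Since $S$ is linear in $e$, so is $\mathcal L$. If $e$ is the indicator of $[0,\tau]$, then $S(t)=2(H-\tau)$ for $t<\tau$ and $S(t)=0$ for $t>\tau$. Moreover
\[
\int_0^\tau\big[G+(H-t)w\big]dt=HP-(H-\tau)G(\tau)=\tau P+(H-\tau)W(\tau).
\]
Hence $\mathcal L(\mathbf 1_{[0,\tau]})=\Phi(\tau)$. In general $e$ is nonnegative and nonincreasing. On $[0,H]$ it equals $\int_0^{e(0)}\mathbf 1\{e>\lambda\}\,d\lambda$, and each set $\{e>\lambda\}$ is an interval starting at $0$. By Fubini's theorem,
\begin{equation}\label{eq:layer}
\mathcal L(e)\le e(0)\max_\tau\Phi(\tau).
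\end{equation}

\paragraph{Part (i)}
The requests of $M_0$ maximize the integrand in \eqref{eq:sb} pointwise over $0\le x\le H-t$. They attain the bound, because $U_0(-L)=0$ and $r_0=U_0(0)+H^2$. By Proposition~\ref{prop:price}(i), $M_0$ earns $V^S$.

Let $Y(\pi)$ be the value of $\int_TRw$ under $M_\pi$. In that mechanism deserving types have $d\in\{0,\ell\}$, $e=\pi\ell$ and $S=0$. On the support of $d\Lambda$, which lies in $[-L,y_\pi]$, we have $D_\pi=0$. So $\int U_\pi\,d\Lambda=\pi\ell I$, and \eqref{eq:neg}, \eqref{eq:rent} and \eqref{eq:chord} are equalities. Thus
\begin{equation}\label{eq:Y}
Y(\pi)=\mathcal N(m_\pi)+PH^2+\pi\ell\,\Phi(H).
\end{equation}
Any other mechanism $M_{\pi'}$ also has $d\in\{0,\ell\}$ for deserving types, so \eqref{eq:master} applies to it. This gives
\[
Y(\pi')\le Y(\pi)+\ell\,(\pi'-\pi)\Psi(\pi)\qquad\text{for all }\pi,\pi'\in[0,1).
\]
So $Y$ is concave with the continuous supergradient $\ell\Psi$, and $Y(\pi)=Y(0)+\ell\int_0^\pi\Psi$.

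\paragraph{Part (ii)}
Take $\pi=\pi^*$. By \eqref{A}, inequality \eqref{eq:master} holds for every incentive compatible mechanism. Since $\Psi(\pi^*)\le0$ and $J\ge0$, condition \eqref{B} gives $\max_\tau\Phi(\tau)\le2J$. By \eqref{eq:layer},
\[
\int_TRw\le\mathcal N(m_{\pi^*})+PH^2+2J\pi^*\ell .
\]
As $\pi^*\Psi(\pi^*)=0$, the right side is $Y(\pi^*)$ by \eqref{eq:Y}. The last claim follows from part (i).

\paragraph{Part (iii)}
Here $\beta\le P/2$. Since $K\le\beta\ell$, condition \eqref{A} holds. Since $I\le\beta\ell$, we have $\ell-I/P\ge0$. The function $W$ is convex, so $W(\tau)\le\tau P/H$. Therefore
\[
\Phi(\tau)\le W(\tau)(\ell-I/P)-2\tau P\le\frac\tau H\,\Phi(H),
\]
which implies \eqref{B}. \qed

\section{Proof of Proposition~\ref{prop:tail}}

A log-concave density has a finite mean. So $P$, $N$ and $\beta$ converge to positive limits as $L\to\infty$, and $t_0$ does not depend on $L$ once $L$ is large.

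\paragraph{The two conditions}
For $t<0$ and all $\pi$,
\[
\Lambda_\pi\le G+\beta+(t+L)\nu=\big((t+L)(G+\beta)\big)' .
\]
For any fixed $b>0$ and $L>b$, it follows that
\[
K(\pi)=\int_T\Lambda_\pi\,dt\le\beta(H+b)+L\int_{-L}^{-b}\nu .
\]
The last integral is uniformly small when $b$ is large. Hence $K(\pi)=o(L)$ uniformly in $\pi$, and \eqref{A} holds for large $L$. The Lipschitz bound on $h$ gives $I\le2K$, so $I(\pi)=o(L)$ as well.

Using $W=P-G$ on $[0,H]$,
\begin{align*}
\Phi(H)-\Phi(\tau)&=G(\tau)(\ell-I/P)-2(H-\tau)\big(G(\tau)+\beta W(\tau)/P\big)\\
&\ge G(\tau)\,(L-H-2K/P)-2\beta(H-\tau).
\end{align*}
We have $G(\tau)\ge g\,(H-\tau)$ with $g=\frac H2\min_{[0,H]}f$, and $g$ has a positive limit. So \eqref{B} holds as soon as $L-H\ge2K/P+2\beta/g$, which is the case for large $L$. By Proposition~\ref{prop:opt}(ii), $M_{\pi^*}$ is then optimal.

\paragraph{The limits}
The integrand of $J(\pi)/\ell$ is
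\[
\Big(\pi\nu+\frac{G-(H-t)\nu}\ell\Big)^+ .
\]
It is at most $\pi\nu+G^+/\ell$, and $\int_{-L}^0G^+\le P|t_0|$. On each bounded interval its difference from $\pi\nu$ tends to zero uniformly. Hence $J(\pi)/\ell\to\pi N_\infty$, and by \eqref{eq:Psi},
\[
\Psi(\pi)/\ell\to P_\infty-2\pi N_\infty .
\]
The convergence is uniform on $[0,1]$, because the functions are monotone and the limit is continuous. Thus $\pi^*\to P_\infty/(2N_\infty)$.

By \eqref{eq:sb}, the number $\gamma V^S=Y(0)\ge PH^2$ involves only the density on $[t_0,H]$. It depends on $L$ only through the normalizing constant, so it has a positive finite limit. Finally,
\[
\frac{\gamma V}{\ell^2}=\frac{Y(0)}{\ell^2}+\int_0^{\pi^*}\frac\Psi\ell\ \longrightarrow\ \int_0^{P_\infty/(2N_\infty)}(P_\infty-2\pi N_\infty)\,d\pi=\frac{P_\infty^2}{4N_\infty}.
\]
\qed

\section{Proof of Proposition~\ref{prop:linear}}

With linear costs, \eqref{IC} implies that $U$ is nonnegative and $1$-Lipschitz.

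\paragraph{Part (i)}
If $L\le H$, every incentive compatible mechanism has $R(t)\le\min\{\gamma,U(0)+H\}$ for $t\ge0$, and $R(t)\ge(U(0)+t)^+$ for $t<0$. The rule $r(a)=\min\{\gamma,(U(0)+a)^+\}$ attains both bounds. It is $1$-Lipschitz, so undeserving types are willing to submit their natural scores. A deserving type $t$ is equally willing to submit $\max\{t,\min\{H,\gamma-U(0)\}\}$.

\paragraph{Part (ii): the prior}
Fix $k$. For small $\delta>0$, let $\eta=\delta^2$ and $B=k(1+(L-H)/\delta)$. Note that $B>1$ and that $B\eta\to0$ as $\delta\to0$. Consider the weight
\[
w=\frac1\delta\,\mathbf 1_{(0,\delta]}-\frac B\eta\,\mathbf 1_{[-\eta,0)} .
\]
It is an $L^1$ limit of positive multiples of functions $tf(t)$, where $f$ is a continuous, strictly positive density with negative mean. The feasible mechanisms do not depend on $w$, so $V$ and $V_k$ are positively homogeneous and $L^1$-continuous in $w$. Also $\gamma V_k\ge H$ for this weight, by the rule that gives the score $H$ the reward $H$ and all other scores zero. It therefore suffices to bound the ratios for $w$ as $\delta\to0$.

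\paragraph{An upper bound with $k$ messages}
Fix a score-based rule, and let $u_0$ be the payoff of type $0$ under it. If type $t>0$ submits $a$, his reward is at most $u_0+|a|$. If $a<0$, his reward must cover the cost $t+|a|$, so $t\le u_0$. His reward is thus at most
\[
H+u_0+(L-H)\mathbf 1\{t\le u_0\}.
\]
The average of the last two terms over $t\in(0,\delta]$ is at most $u_0B/k$. Conditional on any message, the expectation of $u_0$ is at most $U(0)$, because type $0$ can send that message. Summing over the $k$ messages gives $\int_0^\delta Rw\le H+BU(0)$. Types in $[-\eta,0)$ have $R\ge U(0)-\eta$. Hence
\begin{equation}\label{eq:k}
\gamma V_k\le H+B\eta .
\end{equation}

\paragraph{The first inequality}
Take $k=1$ and consider two lotteries. The first offers $(-L,L+\delta/2)$ and $(H,H)$ with probability $\frac12$ each. The second offers $(-L,L+\delta)$ with probability $\frac14$ and $(H,H-\delta/3)$ with probability $\frac34$. Allowing for refusals, they are worth
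\[
U_1(t)=\tfrac12(\delta/2-t)^++\tfrac12t^+,\qquad U_2(t)=\tfrac14(\delta-t)^++\tfrac34(t-\delta/3)^+ .
\]
On $[0,\delta/2]$ we have $U_1=\delta/4\ge U_2$, and on $[\delta/2,\delta]$ we have $U_1=U_2=t/2$. Give the first lottery to types in $[0,\delta/2]$ and the second to types in $(\delta/2,\delta]$. All of them accept both offers. Let higher types choose optimally.

Put $U=\max\{U_1,U_2\}$, and give each type $y<0$ the offer $(y,U(y))$. No type gains by reporting $y$, because $U$ is nonnegative and $1$-Lipschitz. We have $U(y)=\delta/4+|y|/2$, so all rewards are below $\gamma$ for small $\delta$. As $\delta\to0$,
\[
\int_TRw\ \to\ \tfrac38L+\tfrac58H-\tfrac14(L-H)=H+\tfrac18(L-H).
\]
Together with \eqref{eq:k}, this proves the first inequality.

\paragraph{The second inequality}
Let $u=\delta e^{-k}/2$. Put $p(t)=\min\{1/2,u/t\}$ for $t\in(0,\delta]$, and $p(t)=0$ for all other $t\ge0$. A type $t\ge0$ receives the offer $(-L,L+t)$ with probability $p(t)$, and otherwise the offer $(t,u/(1-p(t)))$. A type $y<0$ receives $(y,u+|y|/2)$. For small $\delta$ all rewards are below $\gamma$. Truthful payoffs are $U(s)=u+s^-/2$.

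As before, no type gains by a negative report. A type $s$ who reports $t\ge0$ obtains
\[
p(t)(t-s)^++\big(u-(1-p(t))|t-s|\big)^+ .
\]
Let $s\ge0$. If the second term is zero, the sum is at most $tp(t)\le u$. If it is positive, the sum is at most $u$ because $p(t)\le1/2$. For $s<0$, the sum exceeds its value at $s=0$ by at most $|s|/2$. So \eqref{IC} holds.

Finally, $\delta^{-1}\int_0^\delta p=(u/\delta)\big(1+\ln(\delta/2u)\big)=(1+k)e^{-k}/2$. Hence
\[
\gamma V\ge L(1+k)\frac{e^{-k}}2-B(u+\eta)\ \longrightarrow\ \frac{e^{-k}}2\,(L+kH)\qquad\text{as }\delta\to0 .
\]
Together with \eqref{eq:k}, this proves the second inequality. \qed

\end{document}
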